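# Causal Structure of Multivariate Temporal Point Processes under Arbitrary Hidden Variables (With Appendix Containing Proofs)

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical Event Models (GEMs) describe which event streams help to predict which others. Their edges are often read causally, but an unrecorded process may have produced the dependence. Existing responses to this objection restrict the form of the hidden processes, or recover only an equivalence class of graphs.

In this paper, we determine exactly which edges cannot be explained away by hidden processes. We give a necessary and sufficient condition that applies to every marked point process whose intensities are bounded above and away from zero. For piecewise continuous intensities, an edge from $a$ to $b\ne a$ survives every hidden explanation if and only if the intensity of $b$ jumps between events, at times that cannot be listed without the events of $a$. Thus no such edge of a smooth process survives, and every such edge of a minimal Timescale GEM does. We then show that Timescale GEMs with distinct rates can be learned in the presence of any number of hidden labels with arbitrary bounded dynamics. The direct causes among $d$ observed labels, and their timescales, are recovered from one realization of length $O(\log d)$. The rates are identified up to a renaming of hidden states.

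## 1 Introduction

Event streams from patients, neurons and datacenters are usually collected to find out what drives what. Gunawardana and Meek (2016) showed that Recursive Timescale GEMs (RTGEMs) approximate all smooth finite-horizon point processes, and that the structure of an RTGEM can be learned when all of its labels are recorded. They asked about processes with latent variables, about the meaning of structure outside the model class, and about learning rates.

The first of these questions governs the causal use of such models, since an edge $a\to b$ may disappear when one more process is recorded. Granger (1980) defined causation relative to all non-redundant information in the universe for this reason. His definition is commonly regarded as impossible to check. We show that for point processes with bounded intensities it can be checked for some edges, and we characterize those edges.

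Our main contribution is this characterization (Theorem 1). It assumes no stationarity, smoothness or finite horizon, and the hidden variables may be confounders or mediators of any kind. The criterion separates the smooth processes from the timescale models that approximate them. In a timescale model the rate of $b$ changes at an exact delay after an event of $a$, and a hidden process can imitate this only by keeping an exact record of when that event occurred.

We then turn the criterion into a learning theory. If the rates of a timescale mechanism are distinct, its observed parents are exactly the labels whose edges cannot be explained away, whatever else is hidden (Theorem 5). A pairwise algorithm finds them, with their timescales, in logarithmic observation time and without mixing assumptions (Theorem 6). The rates are identified as well (Theorem 8). Distinctness of the rates is an explicit condition on one mechanism at a time, and it takes the place of faithfulness.

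## 2 Related Work

The graph of a GEM is a local independence graph (Didelez, 2008). Meek (2014) and Mogensen and Hansen (2020) study what local independences reveal when some labels are hidden. Independences determine only an equivalence class, and certify no edge between two mutually dependent streams observed alone. Wang and Shojaie (2021), Jin and Huang (2026) and Jung and Lee (2026) obtain more within Hawkes models. Bodik and Pasche (2024) obtain robustness to confounding in discrete time from tail assumptions.

The closest algorithmic work is that of Mossel and Sridhar (2026). They recover the undirected graph of a sparse, possibly partially observed Hawkes process in polylogarithmic time, using jumps at lag zero. Our algorithm shares their ideas of differencing across a jump and using higher-order counts to prevent cancellation. Related ideas appear for Glauber dynamics (Bresler et al., 2018; Gaitonde et al., 2024). We use positive lags, which orient the edges, and we allow arbitrary interactions between observed and hidden parents. Linkerhägner et al. (2026) study the minimal observation time for weakly coupled Hawkes networks.

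Sharp timing has long been used as causal evidence, under proportional hazards (Abbring and van den Berg, 2003) or an assumed separation of timescales (Saccomano et al., 2024). The necessity half of Theorem 1 is related to the justification of regression discontinuity by imprecise control (Lee, 2008), and to virtual continuity of kernels (Vershik et al., 2014). The sufficiency half uses latent event times, as in the theory of competing risks (Tsiatis, 1975). To our knowledge, no necessary and sufficient condition was previously known.

## 3 Background

A *history* $h=(t_1,l_1),\dots,(t_n,l_n)$ has increasing positive times and labels in a finite set $\mathcal L$. We write $e(h)$ for its last time, with $e(\emptyset)=0$. We write $h_{<t}$ for its events before $t$, and $[h]_{A}$ for its events with labels in $A$. The measure $dh$ is Lebesgue measure on times and counting measure on labels, with unit mass on the empty history.

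A marked point process (m.p.p.) $P$ is given by Borel conditional intensities $\lambda_l(t|h)$, $t>e(h)$. The history $x_t$ of events before $t$ has density

$$p_t(h)=\prod_i\lambda_{l_i}(t_i|h_{<t_i})\,\exp\Big(-\sum_l\int_0^t\lambda_l(\tau|h_{<\tau})\,d\tau\Big).\tag{1}$$

We call $P$ *bounded* if $1/K\le\lambda_l\le K$ for some $K$. In a larger filtration, $\Lambda$ is an intensity of $b$ if $N_b(t)-\int_0^t\Lambda$ is a martingale, where $N_b$ counts the events of $b$ (Brémaud, 1981).

### 3.1 Latent Graphical Event Models

**Definition 1.** A *latent GEM* consists of a directed graph on a finite set $\mathcal V\supseteq\mathcal L$, a random element $Z$, and an m.p.p. on $\mathcal V$ given $Z$. Its intensities $\lambda_l(t|h,Z)$ lie in $[1/K,K]$ and depend on $h$ only through $[h]_{\mathrm{Pa}(l)}$. Only the labels in $\mathcal L$ are observed.

Cycles and unbounded memory are allowed, and $Z$ may be the whole path of an exogenous process. The observed marginal is a bounded m.p.p.

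We use timescales as in Gunawardana and Meek (2016). A *timescale* is a partition of an interval $(0,t_h]$ into finitely many *windows* $(u',u]$. We call their right endpoints *breakpoints*. Label $b$ has a *timescale mechanism* if each edge into $b$ has a timescale and

$$\lambda_b(t|h,Z)=\lambda_{b,c_b(h,t)}.$$

The *count vector* $c_b(h,t)$ has one bit for each window of each parent. The bit says whether that parent has an event whose lag at time $t$ is in the window. The *horizon* of $b$ is its largest breakpoint. In a Timescale GEM (TGEM) every label has such a mechanism. In an RTGEM all breakpoints are dyadic multiples of a fixed constant $c$.

**Example 1.** A server restart `R` raises the rate of errors `E` for 30 seconds. Traffic surges `S` are not logged, and they raise the rates of both. Restarts would help to predict errors even if they had no effect.

## 4 Irreducible Edges

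We first define what it means to explain an edge away. We then characterize the edges for which this is possible.

### 4.1 Screens

**Definition 2.** Let $b\in\mathcal L$ and $A\subseteq\mathcal L\setminus\{b\}$. A *screen* between $A$ and $b$ is a filtration $(\mathcal W_t)$, on a space carrying a process $x$ with law $P$, such that:

1. The events with labels outside $A$ are adapted to $\mathcal W$.
2. In the filtration generated by $\mathcal W$ and $x$, label $b$ has a bounded intensity $\Lambda$ that is $\mathcal W$-predictable.
3. For every $T$, the conditional law of $[x_T]_A$ given $\mathcal W_T$ has a density.

For $a\neq b$, the edge $a\to b$ is *irreducible* if there is no screen between $\{a\}$ and $b$.

Condition 2 says that $A$ is of no further use in predicting $b$ once $\mathcal W$ is known. Condition 3 is a form of Granger's exclusion of redundant information. Without it, a hidden copy of $a$ would explain away every edge. It holds whenever $[x_T]_A$ and $\mathcal W_T$ have finite mutual information.

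If $a\notin\mathrm{Pa}(b)$ in a latent GEM, then by (1), $Z$ and the events of all other labels generate a screen. Hence **an irreducible edge belongs to every latent GEM that has the observed law**.

### 4.2 The Characterization

**Definition 3.** The intensity $\lambda_b$ is *separable in $A$* if for every $T$ there are bounded Borel functions $\varphi_1,\varphi_2,\dots$ such that, for almost every $h$ with $e(h)<T$,

$$\inf_k\ \operatorname*{ess\,sup}_{e(h)<t<T}\big|\lambda_b(t|h)-\varphi_k(t,[h]_{\mathcal L\setminus A})\big|=0 .$$

Thus one countable dictionary, built without $A$, approximates the future course of the intensity uniformly. The choice of dictionary element may depend on $A$ in any way.

**Theorem 1.** *Let $P$ be a bounded m.p.p. There is a screen between $A$ and $b$ if and only if $\lambda_b$ is separable in $A$. In that case there is a screen generated by the events outside $A$ and a hidden state with countably many values, which is redrawn at those events and at integer times.*

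For piecewise continuous intensities the condition is simple. A *jump* of $\lambda_b(\cdot|h)$ is a time $t>e(h)$ at which its left and right limits differ. An instantaneous response to an event is therefore not a jump.

**Corollary 2.** *Let $P$ be bounded, and let each $\lambda_b(\cdot|h)$ have one-sided limits throughout $[e(h),\infty)$. There is a screen between $A$ and $b$ if and only if there are Borel functions $\sigma_1,\sigma_2,\dots$ such that, for almost every $h$, all jumps of $\lambda_b(\cdot|h)$ are among the times $\sigma_k([h]_{\mathcal L\setminus A})$.*

In particular, suppose that for a fixed $u>0$ and a set of histories of positive measure there is a jump at $s+u$, where $s$ is the time of an $a$-event. Then $a\to b$ is irreducible, because each equation $s+u=\sigma_k([h]_{\mathcal L\setminus\{a\}})$ defines a null set. We call this a *moving jump*. In Example 1, the error rate drops exactly 30 seconds after a restart, and no account in terms of surges can reproduce this.

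**Corollary 3.** *(i) If $P$ is bounded and $\lambda_b(t|h)$ is Lipschitz in $t$, one screen separates $b$ from all other labels. (ii) In a fully observed TGEM with positive rates, $a\to b$ is irreducible whenever $a\ne b$ and the rate of $b$ depends on the bits of $a$.*

Steep continuous changes carry a quantitative version of the same evidence. A change that takes time $\delta$ can be explained away only by recording an order of $\log(1/\delta)$ bits about the time of its apparent cause.

**Proposition 4.** *Let $P$ be bounded, let $S$ be the time of the first $a$-event, and let $G(s,t)=\mathbf E[\lambda_b(t|x_t)\mid S=s]$. Let $Q=(s_0,s_0+w]$, $u\ge2w$ and $0<\delta<w/2$. Suppose $G(s,t)-G(s',t)\ge\Delta>0$ whenever $s,s'\in Q$ and $s+\delta\le t-u\le s'-\delta$. Then every screen between $\{a\}$ and $b$ with $\Lambda\le B$ has mutual information*

$$I(S;\mathcal W_{s_0+u+2w})\ \ge\ c_1\frac{\Delta^2}{B^2}\Big(\log\frac{w\Delta}{B\delta}-c_2\Big),$$

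*where $c_1,c_2>0$ depend only on $K$ and $s_0+w$. The same holds if the difference is always at most $-\Delta$.*

## 5 Consistency with Hidden Labels

We now show that timescale mechanisms remain learnable when labels are hidden. We first identify the edges, then learn them from finite data, and finally identify the rates.

### 5.1 Structural Identification

Some condition is needed, because a hidden parent can mask an edge completely.

**Example 2.** Let `R` and a hidden label `S` be Poisson with rates $1$ and $\log2$. Labels `E` and `F` have rate $2$, except when there is an `R` at a lag in $(1,2]$ and no `E` or `F` at a lag in $(0,1]$. In that case their rates are $(3,1)$ if there is an `S` at a lag in $(0,1]$, and $(1,3)$ otherwise.

The two rates always sum to $4$. So in the exceptional case the last unit of the history of `S` has not entered the likelihood of the observed events, and its bit is a fair coin. The observed labels are therefore independent Poisson processes, although `R` is a parent of `E`.

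**Definition 4.** A timescale mechanism has *gap* $\gamma$ if $|\lambda_{b,j}-\lambda_{b,j'}|\ge\gamma$ for all $j\ne j'$. It is *tie-free* if it has a positive gap.

Ties occur only on finitely many hyperplanes. Tie-free RTGEMs are also still universal approximators, since a small perturbation of the rates changes the divergence per unit time by a small amount.

**Theorem 5.** *In a latent GEM, let $a\ne b$ be observed, and let $b$ have a tie-free timescale mechanism. Then $a\in\mathrm{Pa}(b)$ if and only if $a\to b$ is irreducible for the observed marginal.*

This holds even when $a$ and $b$ are the only observed labels.

### 5.2 Structural Consistency

Fix $q,H,\gamma$ and a finite set $U\subset(0,H]$ of candidate breakpoints. Call an observed label *regular* if it has a timescale mechanism with gap $\gamma$, horizon at most $H$ and at most $q$ windows in all, and if the breakpoints of its observed parents lie in $U$.

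Cut time into blocks $(i\ell,(i+1)\ell]$, $0\le i<m$, where $\ell=2H+2$. For $a,b\in\mathcal L$ and $u\in U$, let $s$ be the first $a$-event in $(i\ell+H,i\ell+H+1]$, and let $\sigma=s+u$. Define

$$Y_{i,n}(a,b,u)=\mathbf 1\{N_b(\sigma,\sigma+\delta]=n\}-\mathbf 1\{N_b(\sigma-\delta,\sigma]=n\},$$

with $Y_{i,n}=0$ if there is no such $s$. The case $n=1$ measures the average jump in the rate of $b$, which may cancel over hidden states. Larger $n$ measure jumps in products of $n$ rates, and these cannot all cancel.

**Algorithm 1** JUMPSEARCH($m,\delta,\kappa$)

```
M ← the empty model on L
for all (a, b, u) ∈ L × L × U do
  for n = 1, ..., 2^q do
    D_n ← n! / (m δ^n) · Σ_i Y_{i,n}(a, b, u)
  end for
  if max_n |D_n| > κ then
    put the edge a → b in M and add u to its breakpoints
  end if
end for
return M
```

**Theorem 6.** *There are $\delta,\kappa,C>0$, depending only on $K,q,H,\gamma,U$, with the following property. In any latent GEM with $d$ observed labels, let $m\ge C\log(2d/\epsilon)$. With probability at least $1-\epsilon$, Algorithm 1 returns exactly the observed parents of every regular label, including self-loops, with their exact timescales.*

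The constants do not depend on the number or dynamics of the hidden labels. The algorithm evaluates $O(d^2m)$ counts and never searches over parent sets.

The order $\log d$ is optimal. Let $b$ have rates $1$ and $2$ and one parent among $d-1$ Poisson labels. These laws have pairwise divergence $O(T)$ on $(0,T)$, so Fano's inequality forces $T=\Omega(\log d)$.

The bounds need not be known in advance.

**Corollary 7.** *There is one learner with the following property. In every latent GEM whose observed labels have tie-free mechanisms with RTGEM timescales, its output almost surely equals the induced graph and timescales on $\mathcal L$ from some time on.*

### 5.3 Parametric Identification

Write a count vector of $b$ as $(o,v)$, where $o$ holds the bits of observed parents and $v$ those of hidden parents.

**Theorem 8.** *Suppose two latent GEMs have the same observed marginal, and that $b\in\mathcal L$ has a tie-free timescale mechanism in each. Then $b$ has the same observed parents, with the same timescales, in both. Moreover, there is a bijection $v\mapsto v'$ such that $\lambda_{b,(o,v)}=\lambda'_{b,(o,v')}$ for all $o$ and $v$.*

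Thus the data determine the direct effect of the observed parents on the rate of $b$ at each fixed state of the hidden parents.

## 6 Conclusions

We have characterized the edges of a bounded point process that hidden variables cannot explain away. This gives a notion of causal structure for processes outside any model class. For tie-free timescale mechanisms that structure is the true one, and it can be learned at the optimal order in the number of observed labels.

The results have limits. They use the boundedness of the intensity of $b$ in the competing explanation. The constant in Theorem 6 is doubly exponential in $q$, and we have not tried to make it practical. We bypass, and do not settle, the conjecture of Gunawardana and Meek on detailed balance in greedy search.

Several questions remain. Our screens treat one target $b$ at a time, and it is open which sets of edges with different targets can be removed together. It is also open how much of the graph among the hidden labels is identifiable.

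## A Proofs

### A.1 Irreducible Edges

Write $\xi=[h]_A$ and $\eta=[h]_{\mathcal L\setminus A}$, so that $dh=d\xi\,d\eta$.

**Proof of Theorem 1, necessity.** Take a screen with $\Lambda\le B$, and fix $T$. Let $D(\xi,\omega)$ be a jointly measurable conditional density of $[x_T]_A$ given $\mathcal W_T$. Countably many events of $\mathcal W_T$ suffice to make $D$, the restriction of $\Lambda$ to $[0,T]$, and $[x_T]_{\mathcal L\setminus A}$ measurable. So all three depend on $\omega$ in a Borel way through one $\mathcal W_T$-measurable variable $V\in\{0,1\}^{\mathbb N}$.

Fix $n$. Let $\mu(\eta)$ be the subprobability density of the first $n$ events of $x_T$ outside $A$. Let $Q_\eta$ be the conditional law of $V$ given these events. Let $\tau(V)$ be the time of the next event outside $A$, or $T$ if there is none. Put

$$Y(t,v)=\Lambda(t,v)\mathbf 1\{t\le\tau(v)\},\qquad D_t(\xi,v)=\int_{\zeta\subset(t,T)}D(\xi\cup\zeta,v)\,d\zeta ,$$

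where $\zeta$ ranges over histories with labels in $A$. For $t>e(\xi)$, $D_t$ is the conditional density of $[x_t]_A$.

The integral of $D_{e(\xi)}(\xi,v)$ over all $\xi$ of a given length is a probability. Hence $D_{e(\xi)}(\xi,\cdot)\in L^1(Q_\eta)$ for almost every $h$ with $|\eta|=n$. For such $h$, dominated convergence shows that $t\mapsto D_t(\xi,\cdot)$ is continuous from $[e(h),T]$ to $L^1(Q_\eta)$. Since $p_t(h)$ is positive and continuous in $t$, the map

$$t\mapsto\Phi_t=\mu(\eta)D_t(\xi,\cdot)/p_t(h)$$

is also continuous.

For bounded Borel $F$, we can compute $\mathbf E\int_0^TF(t,x_t)\,dN_b(t)$ with either intensity. This gives

$$\mathbf E\int_0^TF(t,x_t)\lambda_b(t|x_t)\,dt=\mathbf E\int_0^TF(t,x_t)\Lambda(t)\,dt .$$

Comparing densities, for almost every $(t,h)$ with $|\eta|=n$ and $e(h)<t<T$,

$$\lambda_b(t|h)=\int\Phi_t(v)\,Y(t,v)\,Q_\eta(dv).\tag{2}$$

The rational-valued functions of finitely many coordinates of $v$ form a countable set that is dense in every $L^1(Q_\eta)$. Consider the step maps $t\mapsto\Psi_t$ with values in this set and finitely many rational steps. There are countably many, and they approximate $\Phi$ uniformly on $[e(h),T]$. Each defines a bounded Borel function

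$$\varphi(t,\eta)=\mathbf 1\{|\eta|=n\}\int\Psi_t(v)Y(t,v)\,Q_\eta(dv).$$

By (2), its error is at most $B\sup_t\|\Phi_t-\Psi_t\|_{L^1(Q_\eta)}$. Collecting these functions over all $n$ proves separability. □

**Proof of Theorem 1, sufficiency.** We build the process in *epochs*. An epoch starts at an integer time or at an event outside $A$, and ends at the next such time. Consider an epoch starting at $r$, and let $T=\lfloor r\rfloor+1$.

We will draw the $A$-events of $(r,T)$ in advance, and pass a countable message about them to $b$. The difficulty is that the rate of $b$ may change at each $A$-event, and no countable message can locate these changes. Step 2 removes them.

All choices of a least index below are Borel, because essential suprema of jointly Borel functions are Borel.

*Step 1: an algebra.* Take the dictionary for $T$. Enumerate as $g_1,g_2,\dots$ the rational polynomials in $t$ and the $\varphi_k(t,\eta)$. Let $\mathfrak A_\eta$ be the closure of $\{g_k(\cdot,\eta)\}$ in $L^\infty(0,T)$. By the Weierstrass theorem, this algebra contains the continuous functions and is closed under composition with continuous functions.

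For $h$ as in Definition 3, let $k_n$ be the least index such that $g_{k_n}(\cdot,\eta)$ is within $2^{-n}$ of $\lambda_b(\cdot|h)$ in $L^\infty(e(h),T)$. Clip each difference $g_{k_{n+1}}-g_{k_n}$ to $[-2^{1-n},2^{1-n}]$. Add the clipped differences to $g_{k_1}$, and clip the sum to $[1/K,K]$. Call the result $\beta(t,h)$, and set $\beta=1$ for exceptional $h$.

Then $\beta(\cdot,h)\in\mathfrak A_\eta$ for every $h$. For nonexceptional $h$ no clipping occurs at almost every $t\in(e(h),T)$, so $\beta=\lambda_b$ there. Changing $\lambda_b$ on a null set does not change $P$. We may thus assume that $\lambda_b(t|h)=\beta(t,h)$ for $\max(T-1,e(h))<t\le T$.

*Step 2: continuing $A$ past the next event of $b$.* Let $h^0$ be the history at the start of the epoch, and $\eta$ its part outside $A$. For an $A$-history $\zeta=(s_1,l_1),\dots,(s_n,l_n)$ in $(r,T)$, put $s_0=r$ and $s_{n+1}=T$. Let $h^i$ be $h^0$ followed by the first $i$ events of $\zeta$, and let $\beta_i=\beta(\cdot,h^i)$. For $s\in(s_i,T)$ and $l\in A$ define

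$$R_{i,s,l}(t)=1+w_{i,s}(t)\Big(\frac{\beta(t,h^i\cup\{(s,l)\})}{\beta_i(t)}-1\Big),$$

where $w_{i,s}(t)$ is $(t-s_i)/(s-s_i)$ clipped to $[0,1]$. This function is in $\mathfrak A_\eta$ and takes values in $[K^{-2},K^2]$.

Define a random pair $(\zeta,\tau)$ as follows. Run the labels in $A\cup\{b\}$ from $h^0$ with their own intensities until the first $b$-event $\tau$. Set $\tau=\infty$ if none occurs before $T$. If $\tau$ comes after $i$ events of $A$, continue the labels in $A$ until $T$, leaving the $b$-event out of the history. Until the next $A$-event, multiply the intensity of $l$ at time $s$ by $R_{i,s,l}(\tau)$. After that event, use the unmodified intensities.

Let $\nu(\zeta)$ be the density of $\zeta$ when the labels in $A$ run alone. Let $E(t)=\exp(-\int_r^t\lambda_b(s|h^0\cup\zeta_{<s})\,ds)$. The joint density of $(\zeta,\tau)$ is $\nu(\zeta)E(T)$ at $\tau=\infty$. At $\tau=t\in(s_i,s_{i+1})$ it is

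$$\nu(\zeta)\,E(t)\,\beta_i(t)\,R_{i,s_{i+1},l_{i+1}}(t)\,e^{-J_i(t)},\tag{3}$$

where the factor $R$ is absent if $i=n$, and

$$J_i(t)=\int_{s_i}^{s_{i+1}}\mathbf 1\{s>t\}\,\Gamma_s(t)\,ds,\qquad\Gamma_s=\sum_{l\in A}\lambda_l(s|h^i)\,(R_{i,s,l}-1).$$

We claim that (3), as a function of $t\in(r,T)$, is the restriction of an element of $\mathfrak A_\eta$. The factor $E$ is continuous. On $(s_i,s_{i+1})$ the product $\beta_iR_{i,s_{i+1},l_{i+1}}$ equals $(1-w)\beta_i+w\beta_{i+1}$, with $w$ rising linearly from $0$ to $1$. These pieces join to give $\sum_i\chi_i\beta_i$ with continuous $\chi_i$.

Next, $J_i$ vanishes outside $(s_i,s_{i+1})$, so the last factor is $\exp(-\sum_iJ_i)$. Given $\epsilon>0$, let $k(s)$ be the least $k$ with $\|\Gamma_s-g_k\|_\infty\le\epsilon$. By Fubini's theorem, $J_i$ is within $\epsilon$ of

$$\sum_kg_k(t,\eta)\,\mathrm{Leb}\{s\in(s_i,s_{i+1}):s>t,\ k(s)=k\}.$$

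The coefficients are continuous in $t$, and the series converges in norm. So $J_i\in\mathfrak A_\eta$, which proves the claim.

We have $|J_i|\le|A|K^3$ and $E\ge e^{-K}$. Hence the conditional density $f$ of $\tau$ on $(r,T)$ given $\zeta$ is a restriction from $\mathfrak A_\eta$ that satisfies

$$\alpha\le f\le1/\alpha,\qquad\int_r^Tf\le1-\alpha ,$$

for some $\alpha\in(0,1)$ depending only on $K$ and $|A|$.

*Step 3: a countable message.* Put $f_1=f$. Recursively let $m_n$ be the least index with $\|g_{m_n}-f_n\|<\alpha2^{-n-1}$ in $L^\infty(r,T)$, and put $f_{n+1}=2f_n-g_{m_n}$. Then $\|f_{n+1}-f_n\|<\alpha2^{-n-1}$. It follows that $\|g_{m_n}-f\|<\alpha/2$ for all $n$, and that

$$f=\sum_{n\ge1}2^{-n}g_{m_n}.$$

So $(\zeta,\tau)$ can also be sampled in three stages. Draw $\zeta$ from its marginal law. Draw $M=m_n$ with probability $2^{-n}$. Draw $\tau$ from the density $g_M(\cdot,\eta)$, placing the remaining mass at $\infty$. Given $M$, the time $\tau$ is independent of $\zeta$, and its hazard satisfies

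$$\Lambda(t)=\frac{g_M(t,\eta)}{1-\int_r^tg_M(s,\eta)\,ds}\in\Big[\frac\alpha2,\frac4{\alpha^2}\Big]$$

for almost every $t$. Clip $\Lambda$ to this range on the exceptional set.

*Step 4: assembly.* Given $\zeta$, and independently of $(M,\tau)$, draw the first event $(\tau',l')$ among the labels outside $A\cup\{b\}$, using the intensities $\lambda_l(t|h^0\cup\zeta_{<t})$. End the epoch at $\min(\tau,\tau',T)$. Append to $x$ the events of $\zeta$ before that time, and the ending event if there is one. Discard the rest of $\zeta$.

The modified intensities of Step 2 act only on discarded events. Given everything drawn in earlier epochs, the appended piece therefore follows the intensities of $P$. So $x$ has law $P$.

Let $\mathcal W_t$ be generated by the events outside $A$ and the messages of the epochs begun by time $t$. Condition 1 of Definition 2 is immediate.

Within an epoch, $\tau$ has hazard $\Lambda$ even given $(\zeta,M,\tau',l')$ and all earlier draws. Moreover, $\Lambda(t)$ is a function of $(t,r,\eta,M)$, so it is $\mathcal W$-predictable. This gives condition 2.

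Finally, $\mathcal W_t$ adds only a variable with countably many values to the events outside $A$. The joint law of that variable and $x_t$ has a density with respect to counting measure and $d\xi\,d\eta$. This gives condition 3. □

**Proof of Corollary 2.** A function with one-sided limits on a compact interval is, off a countable set, a uniform limit of rational-valued step functions whose steps are at rationals or at its jumps. Given the $\sigma_k$, the rational-valued step functions with finitely many steps among the rationals and the $\sigma_k(\eta)$ therefore form a dictionary.

Conversely, suppose $\lambda_b$ is separable, and consider an upward jump at $\sigma$. Choose an integer $T>\sigma$ and a rational $z$ strictly between the two limits. Choose rationals $t_1<\sigma<t_2$ close to $\sigma$. Every sufficiently good approximant $\varphi_k$ satisfies

$$\sigma=t_1+\mathrm{Leb}\{t\in(t_1,t_2):\varphi_k(t,\eta)<z\}.$$

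The right side ranges over countably many Borel functions of $\eta$. Downward jumps are symmetric. Theorem 1 completes the proof. □

An event $(s,l)$ *passes* a breakpoint $u$ of the edge $l\to b$ at time $s+u$. A *move* changes a count vector by shifting the oldest occupied bit of one parent to the next window, or by clearing it if there is no next window. Each move is realized by an open set of histories, at arbitrarily late times: put one event inside each occupied window, with the moving event about to pass its breakpoint. Repeated moves clear the bits of any parent and leave the other bits unchanged.

**Proof of Corollary 3.** In (i) there are no jumps, so Corollary 2 applies. In (ii), some move of $a$ must change the rate. Otherwise every rate would equal the one with the bits of $a$ cleared. That move gives a moving jump. □

**Proof of Proposition 4.** We argue one bit at a time, as in lower bounds for the greater-than problem (Miltersen et al., 1998). Let $T=s_0+u+2w$. On $Q$, the density of $S$ lies between $K^{-1}e^{-K(s_0+w)}$ and $K$. Computing with both intensities gives $\mathbf E[\Lambda(t)\mid S=s]=G(s,t)$ for almost every $s<t$. In particular, $\Delta\le B$.

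Take an interval $Q'$ obtained by repeatedly halving $Q$, with midpoint $z$. Let $Y\in[0,B]$ be the average of $\Lambda(t)$ over $|t-u-z|\le\delta$. It is $\mathcal W_T$-measurable. For $s\le z-2\delta$ and $s'\ge z+2\delta$ in $Q'$, its conditional means given $S=s$ and $S=s'$ differ by at least $\Delta$, with a fixed sign.

The excluded points have conditional probability $O(\delta/|Q'|)$ in each half of $Q'$. So the means of $Y$ given the two halves differ by at least $\Delta/2$ once $|Q'|\ge c_3B\delta/\Delta$, for a constant $c_3$ depending only on $K$ and $s_0+w$. The two conditional laws on $\mathcal W_T$ are then at total variation distance at least $\Delta/2B$.

By Pinsker's inequality, given $S\in Q'$, the information between $\mathcal W_T$ and the half containing $S$ is at least $2p(1-p)(\Delta/2B)^2$. Here $p$ is the conditional probability of the left half, which is bounded away from $0$ and $1$. The chain rule adds these contributions over at least $\log_2(w\Delta/(c_3B\delta))$ levels. □

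### A.2 Structural Identification

For a count vector $j$ of $b$, let $j^*$ be $j$ with the first bit of the self-loop $b\to b$ set to $1$. If there is no self-loop, let $j^*=j$. Thus $j^*$ is the vector just after a $b$-event. We call $j$ *starred* if $j=j^*$, and we abbreviate $\lambda_{b,(o,v)}$ to $\lambda_{o,v}$.

For an observed history $h$, define

$$\rho_v(t,h)=\mathbf E_Z\int p_t(h\cup y\mid Z)\,\mathbf 1\{v(y,t)=v\}\,dy ,$$

where $y$ ranges over hidden histories before $t$. The observed density is $\sum_v\rho_v(t,h)$. The observed intensity of $b$ is

$$\sum_v\lambda_{o(h,t),v}\,\rho_v(t,h)\Big/\sum_v\rho_v(t,h).\tag{4}$$

The integrand defining $\rho_v$ is at most $K^{|h|+|y|}$. At each fixed time it is continuous in $t$ for almost every $y$. So $\rho_v$ is continuous on $[e(h),\infty)$, and (4) has one-sided limits. Also $\rho_v>0$ once $t$ exceeds the horizon of $b$.

**Lemma 9.** *Fix $h$ and $\sigma>e(h)$, and let $o^-,o^+$ be the observed bits just before and after $\sigma$. Form $h'$ by adding $k$ events of $b$ in $(\sigma-\delta,\sigma)$ and $n$ in $(\sigma,\sigma+\delta)$. As $\delta\to0$, uniformly in their positions and in $t\ge e(h')$ with $|t-\sigma|\le\delta$,*

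$$\rho_v(t,h')\to\rho_v(\sigma,h)\times\begin{cases}\lambda_{o^-,v}\,\lambda_{o^{-*},v}^{\,k-1}\,\lambda_{o^{+*},v}^{\,n}&k\ge1,\\[2pt]\lambda_{o^+,v}\,\lambda_{o^{+*},v}^{\,n-1}&k=0,\ n\ge1.\end{cases}$$

*Proof.* Suppose no event of $y$ occurs or passes a breakpoint in $[\sigma-\delta,\sigma+\delta]$. For small $\delta$, (1) shows that $p_t(h'\cup y|Z)/p_\sigma(h\cup y|Z)$ is the displayed product times $e^{O(\delta)}$. The integral of $K^{|y|}$ over the remaining $y$ tends to zero. □

**Proof of Theorem 5.** If $a\notin\mathrm{Pa}(b)$, the latent GEM supplies a screen.

Otherwise let $u$ be a breakpoint of $a\to b$. Take $h=\{(s,a)\}$ with $s$ beyond the horizon, and $\sigma=s+u$. Then $o^{-*}\ne o^{+*}$. Add $k$ events of $b$ just before $\sigma$. By (4) and Lemma 9, the numerator of the jump at $\sigma$ tends to

$$\sum_v\big(\lambda_{o^{+*},v}-\lambda_{o^{-*},v}\big)\,\rho_v(\sigma,h)\,\lambda_{o^-,v}\,\lambda_{o^{-*},v}^{\,k-1}.$$

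Since there are no ties, every coefficient is nonzero and exactly one $v$ maximizes $\lambda_{o^{-*},v}$. The sum is therefore nonzero for large $k$. So for every such $s$, a set of extensions of positive measure has a jump at $s+u$. By Fubini's theorem this is a moving jump, and Corollary 2 applies. □

### A.3 Structural Consistency

We use two standard facts about a counting process with intensity at most $K'$. Both hold conditionally on the past at any stopping time. Its factorial moment densities of order $n$ are at most $K'^n$, and the probability of no event during a time $t$ is at least $e^{-K't}$.

**Proof of Theorem 6.** Fix $a$, a regular $b$, and $u\in U$. We may assume $\gamma\le1/K$. Take $\delta\le1$ with $2\delta$ smaller than all distances between points of $U\cup\{0\}$. Let $\mathcal F_t$ be generated by $Z$ and all events up to $t$. For $n\le2^q$, put

$$F_n(j)=\lambda_{b,j}\,\lambda_{b,j^*}^{\,n-1}.$$

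Constants in $O(\cdot)$ depend only on $K$ and $q$.

*Step 1: the mean of a block.* In block $i$, the time $\theta=\sigma-\delta$ exceeds $s$ and is a stopping time. Call the block *clean* if $s$ exists and no event up to $\theta$, other than $(s,a)$, passes a breakpoint of $b$ during $[\theta,\theta+2\delta]$. Any offending event occurs after $i\ell$. The second moment bound then shows that, given $\mathcal F_{i\ell}$, the probability that $s$ exists and the block is not clean is at most $2qK^2\delta$.

In a clean block, the count vector computed from the events up to $\theta$ is a constant $j^-$ on $J^-=(\theta,\sigma]$ and a constant $j^+$ on $J^+=(\sigma,\sigma+\delta]$. We claim that in such a block

$$\mathbf P(N_b(J^\pm)=n\mid\mathcal F_\theta)=\frac{\delta^n}{n!}\big(F_n(j^\pm)+O(\delta)\big).\tag{5}$$

Merge $b$ and its parents into one process, which has intensity at most $K'=(q+1)K$. It has more than $n$ events in $(\theta,\theta+2\delta]$ with probability $O(\delta^{n+1})$. Outside that case, $N_b(J^\pm)=n$ holds exactly when the first $n$ merged events after $\theta$ are $b$-events in $J^\pm$.

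Along such a sequence, the rate of $b$ is $\lambda_{b,j^\pm}$ at the first event and $\lambda_{b,j^{\pm*}}$ at the others. Each conditional probability of no intervening merged event lies in $[e^{-2\delta K'},1]$. Conditioning on one event at a time and integrating over the ordered times proves (5).

In a block that is not clean, both probabilities are at most $(K\delta)^n/n!$. Therefore

$$\frac{n!}{\delta^n}\mathbf E[Y_{i,n}\mid\mathcal F_{i\ell}]=\mu_{i,n}+O(\delta),\qquad\mu_{i,n}=\mathbf E\big[\mathbf 1_{\rm clean}\,(F_n(j^+)-F_n(j^-))\mid\mathcal F_{i\ell}\big].\tag{6}$$

If $a\notin\mathrm{Pa}(b)$, or $u$ is not a breakpoint of $a\to b$, then $j^+=j^-$ and all $\mu_{i,n}$ vanish.

*Step 2: no cancellation.* Suppose $u$ is the breakpoint of a window $I$ of $a\to b$. Let $I'$ be the next window, if there is one. In a clean block, $j^-$ and $j^+$ differ at most in these two bits. Bit $I$ of $j^-$ is $1$, and bit $I'$ of $j^+$ is $1$.

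Call the block *isolated* if $s$ exists and is its only $a$-event. This has conditional probability at least $p_0=K^{-1}e^{-K\ell}$. In a clean isolated block, bit $I$ of $j^+$ and bit $I'$ of $j^-$ are $0$.

We choose $\psi$ on the starred vectors, with $|\psi|\le1$, so that $F(j)=\lambda_{b,j}\psi(j^*)$ satisfies

$$F(j^+)-F(j^-)\ge\gamma\,\mathbf 1_{\rm isolated}\quad\text{in every clean block.}\tag{7}$$

- If $I$ is not the first window of a self-loop, let $\psi=\mathbf 1\{\text{bit }I\text{ is }0\}$. Then $F(j^-)=0$ and $F(j^+)\ge K^{-1}\mathbf 1_{\rm isolated}$.
- If $I$ is the first window of a self-loop and $I'$ exists, let $\psi=-\mathbf 1\{\text{bit }I'\text{ is }0\}$. Then $F(j^+)=0$ and $F(j^-)\le-K^{-1}\mathbf 1_{\rm isolated}$.
- If $I$ is the only window of a self-loop, let $\psi(j)$ be the sign of $\lambda_{b,j^\circ}-\lambda_{b,j}$, where $j^\circ$ is $j$ with bit $I$ cleared. Since $j^{+*}=j^{-*}=j^-$, the left side of (7) is $|\lambda_{b,j^+}-\lambda_{b,j^-}|$.

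By the gap condition, Lagrange interpolation gives a polynomial $\sum_{n=1}^{2^q}\pi_nz^{n-1}$ that equals $\psi(j)$ at $z=\lambda_{b,j}$ for every starred $j$. Its coefficients satisfy

$$\sum_n|\pi_n|\le\Pi:=2^q\big((1+K)/\gamma\big)^{2^q}.$$

Thus $F=\sum_n\pi_nF_n$. Take $\delta\le p_0/(4qK^2)$. Then (7) gives $\sum_n\pi_n\mu_{i,n}\ge\gamma p_0/2$ for every $i$, almost surely. With $\kappa=\gamma p_0/(4\Pi)$, it follows that

$$\max_n\Big|\frac1m\sum_i\mu_{i,n}\Big|\ge2\kappa .$$

*Step 3: concentration.* Decrease $\delta$ until the error in (6) is at most $\kappa/3$. Each $Y_{i,n}$ lies in $[-1,1]$ and is $\mathcal F_{(i+1)\ell}$-measurable. Azuma's inequality gives

$$\mathbf P\Big(\Big|D_n-\frac1m\sum_i\mu_{i,n}\Big|>\frac{2\kappa}3\Big)\le2\exp\Big(-\frac m8\Big(\frac{\kappa\delta^n}{3\,n!}\Big)^2\Big).$$

There are at most $2^q|U|d^2$ statistics. For a suitable $C$, with probability at least $1-\epsilon$ none of these deviations occurs. Then $\max_n|D_n|\ge4\kappa/3$ at every true breakpoint, and $\max_n|D_n|\le2\kappa/3$ at every other candidate. □

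**Proof of Corollary 7.** In run $k$, apply Theorem 6 with $K=q=H=1/\gamma=k$ and $\epsilon=2^{-k}$, taking for $U$ the multiples of $c2^{-k}$ in $(0,k]$. Each run uses a finite initial segment of the data. At time $t$, report the last run $k\le t$ whose segment is complete. For all large $k$ the bound $K$ is valid and every observed label is regular. By the Borel–Cantelli lemma, only finitely many runs err. □

### A.4 Parametric Identification

**Proof of Theorem 8.** Choose bounds and a set $U$ for which $b$ is regular in both models. The output of Algorithm 1 has the same law under both. Theorem 6 with $\epsilon<1/2$ then shows that the observed parents and their timescales agree.

By continuity in $t$, for almost every history the two observed densities agree at all later times. So for almost every $h$, the limits in Lemma 9, summed over $v$, agree for all $\sigma$, $k$ and $n$. We take $\sigma$ beyond both horizons, so that all weights $\rho_v=\rho_v(\sigma,h)$ are positive. Every move is realized by such a pair $(h,\sigma)$, and so is every pair with $o^-=o^+$.

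If $o^-$ and $o^+$ are starred, the limits are

$$\sum_v\rho_v\,\lambda_{o^-,v}^{\,k}\,\lambda_{o^+,v}^{\,n}.$$

These are the moments of a finitely supported measure, so they determine its support $\{(\lambda_{o^-,v},\lambda_{o^+,v})\}_v$. The case $o^-=o^+=0^*$ defines a bijection $v\mapsto v'$ that matches the rates at $0^*$. Every starred vector is joined to $0^*$ by moves through starred vectors. Since there are no ties, the matching carries across each such move. Hence $\lambda_{o,v}=\lambda'_{o,v'}$ for all starred $o$.

Now take any move from $o^-$ to $o^+$. The limits with $n=0$ and with $k=0$ give

$$\sum_v\rho_v\,\lambda_{o^\pm,v}\,\lambda_{o^{\pm*},v}^{\,i}\qquad(i\ge0).$$

The starred rates are distinct and already matched. Inverting the Vandermonde systems shows that $\rho_v\lambda_{o^-,v}$ and $\rho_v\lambda_{o^+,v}$ agree in the two models. So does their ratio $\lambda_{o^+,v}/\lambda_{o^-,v}$. Moves connect all vectors $o$, so the agreement extends from the starred vectors to all of them. □
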